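# Lossless Label Splitting Recovers the Noise-Free SVM with the Sharp Asymptotic Minimax Constant when the Noise Rate Is Known

Claude

*Autonomous unpublished manuscript*

**Abstract.** The labels of an arbitrary sample of $n$ points of norm at most $R$ are flipped independently at a known rate $\eta\in(0,1/2)$. We wish to recover the zero-bias soft-margin SVM $w^*$, with parameter $C$, of the clean sample. Put $v=4\eta(1-\eta)/(1-2\eta)^2$. We split each noisy label into $T$ conditionally unbiased pseudo-labels and take $T$ subgradient steps. The output has mean squared distance at most $C^2R^2(v/n+1/T)$ from $w^*$. With $\kappa=\max(1,CR^2)$, the leading constant is optimal as $\kappa v/n\to0$, provided that $n\ge\kappa$ and the dimension is at least $\lceil2\kappa\rceil$. On an explicit family of high-dimensional samples, exact minimization of the usual unbiased non-convex objective is asymptotically worse by a factor of at least $6/5$. We also determine, up to absolute constants, the smallest excess hinge loss attainable on a ball with confidence $1-\delta$, for $\delta\le1/10$ and $n\eta\ge\ln(6/\delta)$, and we attain it in polynomial time.

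## 1 Introduction

Under the uniform classification noise of Angluin and Laird (1988), each training label is reversed with probability $\eta$. A soft-margin support vector machine (CSVM) trained on such labels can stay far from the one that the true labels would give. We ask how accurately the latter can be reconstructed when $\eta$ is known.

Our starting point is the paper [NSVM], which replaces the hinge loss by an unbiased estimate of it. Its main result (Lemmas 2 and 3) concerns i.i.d. data of norm at most $R$ and zero-bias classifiers of norm at most $W$. It states that, with probability $1-\delta$, a global minimizer of the corrected loss is $\varepsilon$-optimal for the clean sample once

$$n>\frac{8(1+RW)^2}{(1-2\eta)^2\varepsilon^2}\ln\frac2\delta. \tag{1}$$

A companion lemma bounds the distance between the noisy and clean solutions, for a smoothed loss, through the smallest positive eigenvalue of the Gram matrix. The corrected objective is not convex, and the paper closes by asking for a convex version and for an estimator of lower variance. Later single-pass algorithms are efficient, but their guarantees concern population risk or online regret, and they do not vanish with the noise (Section 5).

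We give an algorithm, SplitSVM, that performs stochastic descent on the clean convex objective itself. As in the analysis of [NSVM], the rate is known, the bias is zero and the data are bounded. The sample is otherwise arbitrary. With $v=4\eta(1-\eta)/(1-2\eta)^2$ and $\kappa=\max(1,CR^2)$, the results are as follows.

**(a) The sharp constant.** If $n\ge\kappa$ and the dimension is at least $\lceil2\kappa\rceil$, the minimax mean squared error $\mathcal R$ for recovering the clean CSVM solution satisfies

$$\frac{1}{\big(1+2\sqrt{\kappa v/n}\big)^2}\cdot\frac{C^2R^2v}{n}\;\le\;\mathcal R\;\le\;\frac{C^2R^2v}{n}. \tag{2}$$

SplitSVM comes within a factor $1+\varepsilon$ of the upper bound in time polynomial in $n$, $1/\eta$ and $1/\varepsilon$. It needs no smoothing and no condition on the Gram matrix.

**(b) A separation from NSVM.** For each fixed $\eta$ and $C=n^{1/4}$, there are samples in dimension $n+1$ on which every global minimizer of the NSVM objective has asymptotically at least $6/5$ times this squared error.

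**(c) The optimal form of (1).** In polynomial time, SplitSVM is $\varepsilon$-optimal on the ball of radius $W$ with probability $1-\delta$ once

$$n\ge\left(\frac{72\,\eta(1-\eta)R^2W^2}{(1-2\eta)^2\varepsilon^2}+\frac{26RW}{(1-2\eta)\varepsilon}\right)\ln\frac6\delta. \tag{3}$$

Up to an absolute constant, the $\varepsilon^{-2}$ term gains a factor $\eta$ over (1). For $\delta\le1/10$ and $n\eta\ge\ln(6/\delta)$, the better of SplitSVM and the zero classifier has minimax optimal excess loss up to an absolute constant.

Section 2 fixes the notation. Section 3 states the lower bounds and the separation from NSVM. Section 4 constructs and analyzes SplitSVM, and Section 5 compares it with earlier work. Section 6 concludes. The proofs for Section 3 are in the Appendix.

## 2 Notation

Let $\mathcal X$ be a real Hilbert space. A *sample* is a fixed list $S=\{(x_i,y_i)\}_{i=1}^n$ with $\|x_i\|\le R$ and $y_i\in\{-1,+1\}$. A learner, possibly randomized, knows $\eta\in(0,1/2)$ and sees the $x_i$ together with $\tilde y_i=\sigma_iy_i$. The signs $\sigma_i$ are independent and $\mathbb P(\sigma_i=-1)=\eta$. Probabilities refer only to the noise and to the learner's coins, so our upper bounds also hold for random samples, by conditioning. We write

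$$\rho=1-2\eta,\qquad v=\rho^{-2}-1.$$

Thus $\tilde y_i/\rho$ has mean $y_i$ and variance $v$.

With the hinge loss $\ell(\gamma)=\max(0,1-\gamma)$, the clean objectives are

$$G(w)=\frac1n\sum_{i=1}^n\ell(y_i\,w\cdot x_i),\qquad F(w)=\frac12\|w\|^2+C\,G(w).$$

The *penalized* problem is to minimize $F$, and its solution is $w^*$. The *constrained* problem is to minimize $G$ over $\|w\|\le W$, and its value is $G_W^*$.

NSVM uses the $1/\rho$-Lipschitz loss $\hat\ell(\gamma)=[(1-\eta)\ell(\gamma)-\eta\ell(-\gamma)]/\rho$. Let $\psi(\gamma)=[\ell(-\gamma)-\ell(\gamma)]/2$, a function of slope $1$ on $[-1,1]$ and slope $1/2$ elsewhere. The NSVM objective is

$$\hat F(w)=\frac12\|w\|^2+\frac Cn\sum_i\hat\ell(\tilde y_i\,w\cdot x_i)=F(w)-\frac Cn\sum_i\Big(\frac{\sigma_i}{\rho}-1\Big)\psi(y_i\,w\cdot x_i). \tag{4}$$

## 3 Limits on Noisy Data and Suboptimality of NSVM

We first determine what any learner can hope for.

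**Definition 1 (Recovery risk).** Let $\mathcal R=\inf\sup_S\mathbb E\|\hat w-w^*\|^2$. The infimum is over all learners, $\hat w$ is the learner's output, and the supremum is over samples of size $n$.

**Proposition 1.** *Let $\kappa=\max(1,CR^2)$. If $n\ge\kappa$ and $\dim\mathcal X\ge\lceil2\kappa\rceil$, then the lower bound in (2) holds.*

The proof (Section 7.1) uses blocks of repeated orthogonal instances, for which $w^*$ records the sum of the labels in each block.

The regime $\kappa v/n\to0$ is the one in which accurate recovery is possible. Indeed, $\|w^*\|\le CR$, and strong convexity gives $\|w^*\|^2\le F(0)=C$. The output $\hat w=0$ therefore has squared error at most $C^2R^2/\kappa$. If $\kappa v/n$ stays bounded away from zero, Proposition 1 shows that no learner improves on this by more than a constant factor.

**Proposition 2.** *Let $n\ge2$, $0<\delta<1/4$ and $L'=\ln(1/(4\delta))$, and suppose that $nvL'\ge12$. For every learner with $\|\hat w\|\le W$, there is a one-dimensional sample on which, with probability greater than $\delta$,*

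$$G(\hat w)-G_W^*\ge\frac1{60}\min\Big\{1,\;RW,\;RW\sqrt{vL'/n}\Big\}.$$

The proof is in Section 7.2. We now describe samples on which NSVM exceeds the upper bound in (2).

**Definition 2 (Two-group sample).** Fix $\eta$ and let $n$ be a large multiple of $3$. Set $R=1$, $C=n^{1/4}$, $\beta=C\sqrt{v/n}$ and $\theta=\beta/\sqrt5$. Let $p$ be the positive root of $Cp^2/6=1+p\theta$, and put $c=\sqrt{1-p^2}$. Given orthonormal vectors $e_0,\dots,e_n$, define

$$y_i=+1,\qquad x_i=c\,e_i+b_i\,p\,e_0,\qquad b_i=\begin{cases}-1,& i\le n/3,\\ 3/4,& i>n/3.\end{cases}$$

**Proposition 3.** *Fix $\eta\in(0,1/2)$. On the two-group sample, with probability tending to one as $n\to\infty$, every global minimizer $\hat w$ of $\hat F$ satisfies*

$$\|\hat w-w^*\|^2\ge\Big(\frac65-o(1)\Big)\frac{C^2R^2v}{n}.$$

Informally, the clean margins of the first group lie just below $-1$, where the noise in (4) enters with slope $1/2$. Moving along $e_0$ raises that slope to $1$ and lets NSVM fit more noise. It makes this move and so incurs an additional error. The full proof is in Section 7.3.

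## 4 Proposed Approach

A noisy label gives an unbiased subgradient of the clean loss at any point chosen independently of that label. Once the label has been used, the iterate depends on it, and unbiasedness is in general lost. We avoid this by revealing each label gradually.

### 4.1 SplitSVM: Descent with Split Labels

Consider one noisy label $\tilde y$ with true value $y$. Fix an integer $T\ge1$ and put

$$a_t=\sqrt{1+Tv/t},\qquad t=1,\dots,T.$$

This sequence decreases to $a_T=1/\rho$. Draw signs $\tau_2,\dots,\tau_T$, independent of each other and of $\tilde y$, with $\mathbb E\tau_t=a_t/a_{t-1}$. Define

$$U_T=\frac{\tilde y}{\rho},\qquad U_{t-1}=\tau_t\,\frac{a_{t-1}}{a_t}\,U_t,\qquad Z_t=tU_t-(t-1)U_{t-1}, \tag{5}$$

with $Z_1=U_1$. Thus we corrupt the label further and further, and then read the results starting from the noisiest. The construction does not use $y$.

**Lemma 1 (Lossless splitting).** *Let $M_t=\sum_{s\le t}(Z_s-y)$, with $M_0=0$. For either value of $y$ and every $t\le T$:*

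1. $\mathbb E[Z_t\mid Z_1,\dots,Z_{t-1}]=y$;
2. $\mathbb E[(Z_t-y)^2\mid Z_1,\dots,Z_{t-1}]=Tv-2yM_{t-1}$, *and hence* $\mathbb E(Z_t-y)^2=Tv$;
3. $|Z_t-y|\le2T/\rho$.

*Moreover, $\frac1T\sum_tZ_t=\tilde y/\rho$.*

*Proof.* The sum telescopes to $M_t=t(U_t-y)$, which gives the last claim. By (5), $U_t\in\{-a_t,a_t\}$ and $\mathbb E[U_{t-1}\mid U_t]=U_t$. Consequently,

$$\mathbb EU_t=y,\qquad \operatorname{Var}U_t=a_t^2-1=\frac{Tv}{t},\qquad \operatorname{Cov}(U_t,U_{t-1})=\operatorname{Var}U_t.$$

In particular, claim 1 holds for $t=1$. For $t\ge2$, every function of the two-valued variable $U_{t-1}$ is affine. Conditional expectation given $U_{t-1}$ is therefore linear regression:

$$\mathbb E[U_t-y\mid U_{t-1}]=\frac{\operatorname{Var}U_t}{\operatorname{Var}U_{t-1}}(U_{t-1}-y)=\frac{t-1}{t}(U_{t-1}-y).$$

The variables $U_1,\dots,U_{t-2}$ are functions of $U_{t-1}$ and of signs independent of $(U_{t-1},U_t)$. Conditioning on them as well changes nothing. So $(M_t)$ is a martingale, which is claim 1.

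Next,

$$M_t^2+2tyM_t=t^2(U_t^2-1)=tTv.$$

Take the conditional expectation and subtract the same identity at time $t-1$. This gives claim 2.

Finally, $f(t)=\sqrt{t^2+tTv}$ equals $ta_t$, vanishes at $0$ and has derivative at least $1$. Hence $|Z_t-y|\le f(t)+f(t-1)+1\le2f(t)\le2T/\rho$. ∎

The variance $Tv$ is the least possible. If a sequence computed from $\tilde y$ satisfies claim 1, its average is unbiased for $y$. The conditional mean of that average given $\tilde y$ must then be $\tilde y/\rho$. The average thus has variance at least $v$, and the $T$ variances sum to at least $T^2v$.

We split the $n$ labels independently and obtain pseudo-labels $Z_{t,i}$. Let $\mathcal F_t$ be generated by the $Z_{s,i}$ with $s\le t$. For $y=\pm1$, let

$$g_i(w,y)=-y\,\mathbf 1\{y\,w\cdot x_i<1\}\,x_i,$$

and extend this affinely to real labels:

$$g_i(w,z)=\frac{1+z}{2}\,g_i(w,1)+\frac{1-z}{2}\,g_i(w,-1).$$

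**SplitSVM** starts from $w_0=0$. At step $t=1,\dots,T$ it computes $\hat g_t=\frac1n\sum_ig_i(w_{t-1},Z_{t,i})$ and updates as follows.

- *Penalized form.* Set $w_t=(1-\frac1t)w_{t-1}-\frac Ct\hat g_t$. The output is $w_T$.
- *Constrained form, with parameter $s>0$.* Let $w_t$ be the projection of $w_{t-1}-\frac{W}{RTs}\hat g_t$ onto the ball of radius $W$. The output is $\bar w=\frac1T\sum_{t=1}^Tw_{t-1}$.

The vector $g(w)=\frac1n\sum_ig_i(w,y_i)$ is a subgradient of the clean loss $G$, of norm at most $R$. Put $h_i(w)=\frac12[g_i(w,1)-g_i(w,-1)]$, so that $\|h_i(w)\|\le R$. Then

$$\hat g_t=g(w_{t-1})+\xi_t,\qquad \xi_t=\frac1n\sum_i(Z_{t,i}-y_i)\,h_i(w_{t-1}). \tag{6}$$

The iterate $w_{t-1}$ is $\mathcal F_{t-1}$-measurable, and $Z_{t,1},\dots,Z_{t,n}$ are independent given $\mathcal F_{t-1}$. Lemma 1 therefore yields

$$\mathbb E[\xi_t\mid\mathcal F_{t-1}]=0,\qquad \mathbb E\|\xi_t\|^2\le R^2Tv/n. \tag{7}$$

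### 4.2 Analysis of the Solution of SplitSVM

For the high-probability bounds we use the following inequality.

**Theorem 1 (Pinelis, 1994, Theorem 3.4, in Bernstein form).** *Let $(d_j)$ be a finite martingale difference sequence in a separable Hilbert space. Suppose that almost surely $\|d_j\|\le a$ for all $j$ and $\sum_j\mathbb E[\|d_j\|^2\mid\text{past}]\le b^2$. Then for every $L>0$,*

$$\mathbb P\Big(\Big\|\sum_jd_j\Big\|>b\sqrt{2L}+\tfrac23aL\Big)\le2e^{-L}.$$

Our probability space is finite, so separability is no restriction. Define

$$\Delta(L)=\sqrt{\frac{2vL}{n}}+\frac{4L}{\rho n}.$$

The next lemma says that $T$ rounds of adaptive use obey a deviation bound that does not grow with $T$.

**Lemma 2.** *Let $h_{t,i}$ be $\mathcal F_{t-1}$-measurable vectors of norm at most $1$ in a Hilbert space, and let $L>0$. With probability at least $1-3e^{-L}$,*

$$\Big\|\frac1{nT}\sum_{t,i}(Z_{t,i}-y_i)\,h_{t,i}\Big\|\le\Delta(L).$$

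*Proof.* Let $M_{t,i}$ be the martingale of Lemma 1 for label $i$, and put $A_t=-\frac1T\sum_iy_iM_{t,i}$. This is a martingale ending at $A_T=\sum_i(1-\sigma_i/\rho)$. The terms of this sum are independent and centered, have variance $v$, and are bounded in absolute value by $2/\rho$. Apply Doob's inequality to the exponentials of $A_t$, and bound the moment generating function of $A_T$ as in Bernstein's inequality. With probability at least $1-e^{-L}$,

$$\max_tA_t\le A:=\sqrt{2nvL}+\frac{4L}{3\rho}.$$

Replace $h_{t,i}$ by $h_{t,i}\mathbf 1\{A_{t-1}\le A\}$, which changes nothing on this event. Order the pairs $(t,i)$ lexicographically. Since the labels are split independently, Lemma 1 shows that the terms $(Z_{t,i}-y_i)h_{t,i}/(nT)$ are martingale differences of norm at most $a=2/(\rho n)$. Their conditional second moments sum to at most

$$\frac1{n^2T^2}\sum_t(nTv+2TA_{t-1})\,\mathbf 1\{A_{t-1}\le A\}\le\frac{nv+2A}{n^2}\le\left(\frac{\sqrt{nv}+\sqrt{3L/\rho}}{n}\right)^2.$$

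By Theorem 1, outside a further event of probability $2e^{-L}$, the norm of their sum is at most

$$\sqrt{\frac{2vL}{n}}+\Big(\sqrt6+\frac43\Big)\frac{L}{\rho n}\le\Delta(L).\qquad∎$$

**Theorem 2 (Recovery of the clean solution).** *For every sample, every $C>0$ and every $T\ge1$, penalized SplitSVM satisfies*

$$\mathbb E\|w_T-w^*\|^2\le C^2R^2\Big(\frac vn+\frac1T\Big).$$

*For every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\|w_T-w^*\|\le CR\Big(\Delta\big(\ln\tfrac3\delta\big)+T^{-1/2}\Big).$$

*In particular, (2) holds under the hypotheses of Proposition 1.*

*Proof.* By optimality, $w^*=-Cg^*$ for some $g^*\in\partial G(w^*)$. Put $D_t=t(w_t-w^*)/C$. The update and (6) give

$$D_t=D_t'-\xi_t,\qquad D_t'=D_{t-1}-\big(g(w_{t-1})-g^*\big).$$

Convexity of $G$ implies $D_{t-1}\cdot(g(w_{t-1})-g^*)\ge0$. Every subgradient of $G$ has the form $-\frac1n\sum_i\alpha_iy_ix_i$ with $\alpha_i\in[0,1]$, so $\|g(w_{t-1})-g^*\|\le R$. Hence

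$$\|D_t'\|^2\le\|D_{t-1}\|^2+R^2. \tag{8}$$

As $D_t'$ is $\mathcal F_{t-1}$-measurable, (7) gives

$$\mathbb E\|D_t\|^2\le\mathbb E\|D_{t-1}\|^2+R^2+R^2Tv/n.$$

Summing from $D_0=0$ proves the first bound. Letting $T\to\infty$ gives the upper bound in (2).

For the second bound, adjoin orthonormal vectors $e_1,\dots,e_T$ to $\mathcal X$, and let $\mathcal E_t=\mathcal X\oplus\operatorname{span}(e_1,\dots,e_t)$. Starting from $Q_0=0$, we construct $\mathcal F_t$-measurable vectors $Q_t\in\mathcal E_t$ with $\|Q_t\|\ge\|D_t\|$.

Given $Q_{t-1}$, inequality (8) provides $r_t\ge0$ such that

$$\|D_t'+r_te_t\|=\|Q_{t-1}+Re_t\|.$$

Let $O_t$ be the reflection of $\mathcal E_t$ that exchanges these two vectors, or the identity if they coincide. It is $\mathcal F_{t-1}$-measurable. Set

$$Q_t=Q_{t-1}+Re_t-O_t\xi_t=O_t(D_t+r_te_t).$$

The second expression shows that $\|Q_t\|\ge\|D_t\|$. Summing the first gives

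$$\|D_T\|\le\|Q_T\|\le R\sqrt T+\Big\|\sum_tO_t\xi_t\Big\|.$$

Apply Lemma 2 with $h_{t,i}=O_th_i(w_{t-1})/R$. With probability at least $1-\delta$, the last norm is at most $RT\Delta(\ln(3/\delta))$. Multiplying by $C/T$ finishes the proof. ∎

We turn to the constrained problem, which is the setting of (1).

**Theorem 3 (Excess clean loss).** *For every sample, every $W>0$ and every $T\ge1$, constrained SplitSVM with $s=\sqrt{v/n+1/T}$ satisfies*

$$\mathbb E\,G(\bar w)-G_W^*\le RW\sqrt{\frac vn+\frac1T}.$$

*Let $\delta\in(0,1)$ and $L=\ln(6/\delta)$. With $s=\Delta(L)+T^{-1/2}$ instead, it satisfies with probability at least $1-\delta$*

$$G(\bar w)-G_W^*\le RW\big(3\Delta(L)+T^{-1/2}\big).$$

*Proof.* Let $w^\circ$ attain $G_W^*$ and put $\alpha=W/(RTs)$. Projection onto the ball does not increase the distance to $w^\circ$, so

$$2\alpha\,\hat g_t\cdot(w_{t-1}-w^\circ)\le\|w_{t-1}-w^\circ\|^2-\|w_t-w^\circ\|^2+\alpha^2\|\hat g_t\|^2.$$

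Sum over $t$, and use (6) and the convexity of $G$:

$$G(\bar w)-G_W^*\le\frac{RWs}{2}+\frac{W}{2RT^2s}\sum_t\|\hat g_t\|^2-\frac1T\sum_t\xi_t\cdot(w_{t-1}-w^\circ). \tag{9}$$

By (7), the last term has mean zero and $\mathbb E\sum_t\|\hat g_t\|^2\le R^2T^2(1/T+v/n)$. This proves the first bound.

For the second, we apply Lemma 2 twice. First work in $\mathcal X^T$, with $h_{t,i}$ equal to $h_i(w_{t-1})/R$ in slot $t$ and zero elsewhere. This gives $(\sum_t\|\xi_t\|^2)^{1/2}\le RT\Delta(L)$, and therefore

$$\Big(\sum_t\|\hat g_t\|^2\Big)^{1/2}\le R\sqrt T+RT\Delta(L)=RTs.$$

Next take the scalars $h_{t,i}=h_i(w_{t-1})\cdot(w_{t-1}-w^\circ)/(2RW)$. This bounds the last term of (9) by $2RW\Delta(L)$. Both events hold with probability at least $1-6e^{-L}=1-\delta$, and then (9) is at most $RWs+2RW\Delta(L)$. ∎

**Corollary 1.** *Let $\delta\in(0,1)$, $L=\ln(6/\delta)$, $T=n^2$ and $s=\Delta(L)+1/n$. Under (3), constrained SplitSVM satisfies $G(\bar w)-G_W^*\le\varepsilon$ with probability at least $1-\delta$.*

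*Moreover, if $\delta\le1/10$ and $n\eta\ge L$, the least excess loss that a learner with $\|\hat w\|\le W$ can guarantee on all samples with probability $1-\delta$ is, up to absolute constants,*

$$\min\Big\{1,\;RW,\;RW\sqrt{vL/n}\Big\}.$$

*Proof.* Theorem 3 bounds the excess by

$$RW\Big(3\sqrt{2vL/n}+\frac{13L}{\rho n}\Big)=\varepsilon\big(\sqrt{a/n}+b/n\big),$$

where $a=18vR^2W^2L/\varepsilon^2$ and $b=13RWL/(\rho\varepsilon)$. Condition (3) reads $n\ge a+2b$. It implies $\sqrt{a/n}\le\sqrt{1-2b/n}\le1-b/n$, which proves the first claim.

If $n\eta\ge L$, then $L/(\rho n)\le\sqrt{vL/n}$, because $v\ge2\eta/\rho^2$. Also, $w=0$ has excess at most $\min(1,RW)$. Choosing the output with the better guarantee gives the upper bound.

For $\delta\le1/10$ we have $L'\le L\le5L'$. Since $v\ge4\eta$, we also have $nvL'\ge4LL'\ge12$. Proposition 2 then gives the lower bound. ∎

The arguments extend in two directions.

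*Other losses.* Replace $\ell(y\,w\cdot x_i)$ by any functions $f_i(w,y)$ that are convex and $R$-Lipschitz in $w$, and let $g_i(w,\pm1)$ be subgradients. The form of the hinge loss was used only in (8), where $R^2$ becomes $4R^2$. So Theorem 3 is unchanged, and the two bounds of Theorem 2 hold with $T/4$ in place of $T$ on their right-hand sides.

*Other noise rates.* Suppose that a label has known class-dependent flip rates $\eta_+,\eta_->0$ with $\eta_++\eta_-<1$. These may vary with the example. Take

$$U_T=\frac{\tilde y+\eta_+-\eta_-}{1-\eta_+-\eta_-},$$

which is unbiased. Let $V$ be the affine function with $V(y)=\operatorname{Var}_yU_T$ at $y=\pm1$, and put $q_t(u)=1-u^2+(T/t)V(u)$.

A variable with values $u_-<u_+$ and mean $y$ has variance $(u_+-y)(y-u_-)$. Hence the two values of $U_T$ are the roots of $q_T$. Each root $u$ of $q_t$ has $|u|>1$, so $V(u)>0$ and $q_{t-1}(u)>0$. Thus $u$ lies between the roots of $q_{t-1}$, and we can draw $U_{t-1}$ from those roots with conditional mean $U_t$.

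Now $\operatorname{Var}_yU_t=q_t(y)=TV(y)/t$. The regression argument of Lemma 1 gives claim 1 and $\mathbb E(Z_t-y)^2=TV(y)$. The expectation bounds of Theorems 2 and 3 follow, with $v$ replaced by the largest of the variances $V(\pm1)$ over all examples.

### 4.3 Implementation

We count arithmetic operations and biased coin tosses at unit cost. Splitting takes $O(nT)$ operations. All iterates lie in the span of the $x_i$, so one step costs $O(n^2)$ given the Gram matrix, or $O(nd)$ in dimension $d$. Kernels can therefore be used directly.

Taking $T=\lceil n/(\varepsilon v)\rceil\le\lceil n/(4\varepsilon\eta)\rceil$ in Theorem 2 gives mean squared error at most $(1+\varepsilon)C^2R^2v/n$. The bounds decrease with $T$, so a larger computing budget never weakens the guarantee, although each label is observed only once.

## 5 Related Work

The closest work is [NSVM], together with the class-dependent version of Stempfel and Ralaivola (2009). Natarajan et al. (2013) develop unbiased loss correction for general losses. They prove Rademacher bounds for its minimizer, give a condition for convexity, and analyze online gradient descent when the corrected loss is not convex. Patrini et al. (2016) study losses whose odd part is linear, such as the logistic loss; see also van Rooyen et al. (2015). For those losses the noise only adds a linear term to the objective, and a bound like the first one of Theorem 2 follows from strong convexity. The odd part of the hinge loss is not linear, and Proposition 3 exploits this.

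Single-pass descent with corrected gradients also appears in local label privacy. Ghazi et al. (2021) and Chua et al. (2026) obtain population excess risk of order $RW/(\rho\sqrt n)$ for two labels, and the latter prove matching lower bounds for general convex losses. Dufraiche et al. (2026) obtain a $1/n$ rate for recovering the population minimizer of a smooth, strongly convex risk.

These bounds assume i.i.d. data and include a sampling error that remains at $\eta=0$. We do not improve their worst-case order for population risk. Our results isolate the cost of the noise on a given sample, which is the quantity studied in [NSVM]. For constant $\eta$, the orders in Theorems 2 and 3 are the familiar ones. What we add is the sharp constant, the separation from NSVM, and the optimal dependence on $\eta$ in polynomial time on arbitrary samples. For single passes over a fixed sample, see Shamir (2016) and the lower bounds of Koren et al. (2022).

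The splitting has several precedents. Flipping an observed bit again is the Bernoulli data fission of Leiner et al. (2021). Chains of increasingly accurate randomized responses are used for gradual release by Xiao et al. (2009) and Pan (2024). Smith and Thakurta (2022) simulate adaptive Gaussian queries from a single Gaussian observation. Two-valued Markov processes with linear regressions, and their time inversions, belong to the theory of quadratic harnesses (Bryc et al., 2008). We therefore do not claim the process $(U_t)$ as new. Our use of it is to turn one noisy label into a conditionally unbiased subgradient oracle of minimal variance.

The updates are those of Pegasos (Shalev-Shwartz et al., 2007) and of projected online gradient descent (Zinkevich, 2003). The reflection argument is in the spirit of Kallenberg and Sztencel (1991). Proposition 1 adapts the information-inequality method of Hodges and Lehmann (1951), and Proposition 2 uses the standard second-moment method for mixtures.

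## 6 Conclusion and Outlook

A binary label with known noise rate can be spread over any number of adaptive descent steps without loss of variance. For zero-bias SVMs on bounded data, this gives the two-sided bound (2), which is asymptotically sharp under the hypotheses of Proposition 1 when $\kappa v/n\to0$. It also addresses both closing concerns of [NSVM]. The algorithm optimizes a convex objective, though it does not supply a convex corrected loss, and its error is provably smaller than that of NSVM on the two-group samples.

We have not determined the sharp constant for the excess loss, nor its optimal order when $n\eta<\ln(6/\delta)$. It would also be useful to treat an unpenalized bias, and to find out whether lossless splitting exists for more than two classes.

## 7 Appendix

We use the following consequence of the inequality $\ell(\gamma)\ge1-\gamma$, which is an equality for $\gamma\le1$. If all margins of $w=\frac Cn\sum_iy_ix_i$ satisfy $y_i\,w\cdot x_i\le1$, then

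$$w^*=\frac Cn\sum_iy_ix_i\qquad\text{and}\qquad F(w^*+z)-F(w^*)\ge\frac12\|z\|^2. \tag{10}$$

Equality holds when all margins of $w^*+z$ are also at most $1$.

### 7.1 Proof of Proposition 1

*One block.* Let $\hat s$ estimate $s(y)=\sum_{i=1}^my_i$ from $m$ noisy labels. Let $r<\infty$ be its largest mean squared error over $y\in\{\pm1\}^m$. The observation $\tilde y$ has probability $\prod_i(1+\rho y_i\tilde y_i)/2$, so $\mu(y)=\mathbb E_y\hat s$ extends to a multilinear polynomial. For signs $y_i$ and $\tilde y_i$,

$$\frac{1+\rho y_i\tilde y_i}{2}\Big(\frac{\tilde y_i}{\rho}-y_i\Big)=v\,\frac{\rho\tilde y_i}{2}.$$

At each vertex $y$, this identity and the Cauchy–Schwarz inequality give

$$v\sum_i\partial_i\mu(y)=\mathbb E_y\Big[(\hat s-s(y))\sum_i\Big(\frac{\tilde y_i}{\rho}-y_i\Big)\Big]\le\sqrt{rmv}.$$

The left side is multilinear, so the bound holds on all of $[-1,1]^m$. Integrating along the diagonal, and noting that the bias at each vertex is at most $\sqrt r$, we get

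$$2m-2\sqrt r\le\mu(\mathbf 1)-\mu(-\mathbf 1)\le2\sqrt{rm/v}.$$

Therefore

$$r\ge r_m:=\frac{mv}{(1+\sqrt{v/m})^2}.$$

Deterministic estimators with values in $[-m,m]$ form a compact convex set, on which the risk is continuous and convex. By the minimax theorem, some prior $\pi_m$ on $\{\pm1\}^m$ has Bayes risk $\mathbb E\operatorname{Var}(s(y)\mid\tilde y)\ge r_m$.

*Several blocks.* Let $m_0=\lfloor n/\kappa\rfloor\ge n/(2\kappa)$ and $d=\lceil n/m_0\rceil\le\lceil2\kappa\rceil$. Divide the indices as evenly as possible into $d$ blocks, of sizes $m_1,\dots,m_d\le m_0$. If $d=1$, the size is $m_0$. If $d\ge2$, then $n\ge(d-1)m_0+1$ gives $n/d\ge(m_0+1)/2$. In both cases every $m_j\ge m_0/2\ge n/(4\kappa)$.

Put $x_i=Re_j$ on block $j$, with $e_1,\dots,e_d$ orthonormal. Since $CR^2m_j/n\le1$, (10) applies to every labeling. Thus $w^*\cdot e_j$ is $CR/n$ times the label sum of block $j$.

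Draw the blocks of labels independently from the priors $\pi_{m_j}$. The other blocks and the learner's coins carry no information about block $j$. Every learner therefore has average risk at least

$$\frac{C^2R^2}{n^2}\sum_jr_{m_j}\ge\frac{C^2R^2v/n}{\big(1+2\sqrt{\kappa v/n}\big)^2}.\qquad∎$$

### 7.2 Proof of Proposition 2

Let $B=RW$. The claimed bound equals $1/60$ for all $B\ge n$, so by using shorter instances we may assume $B\le n$. Put $m=\lfloor n/2\rfloor\ge n/3$, $m'=n-m$ and

$$k=\Big\lfloor\min\Big\{m,\;\frac nB,\;\frac12\sqrt{mvL'}\Big\}\Big\rfloor\ge1.$$

Since $\lfloor x\rfloor\ge x/2$ for $x\ge1$,

$$\frac{kB}{8n}\ge\frac1{16}\min\Big\{\frac B3,\;1,\;B\sqrt{\frac{vL'}{12n}}\Big\}\ge\frac1{60}\min\Big\{1,\;B,\;B\sqrt{\frac{vL'}{n}}\Big\}.$$

It suffices to force an excess of $kB/(8n)$.

Fix a unit vector $e$ and write $u=w\cdot e/W\in[-1,1]$. Place the first $m$ instances at $(b/W)e$ and the others at $(b'/W)e$, with $b$ and $b'$ chosen below. In the sample $S_0$ all labels are $+1$. For $I\subseteq\{1,\dots,m\}$ with $|I|=k$, the sample $S_I$ has label $-1$ exactly on $I$.

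*First case: $B\ge2$.* Take $b=B$ and $b'=kB/(2m')\le1$. For $u\in[1/2,1]$, the total loss is $m'(1-b'u)$ on $S_0$. It is $k(1+Bu)+m'(1-b'u)$ on $S_I$.

*Second case: $B<2$.* Take $b=B/2$ and $b'=-(m-k)b/m'$. All margins lie in $[-1,1]$. The total loss has slope $-mb-m'b'$ on $S_0$ and slope $-(m-2k)b-m'b'$ on $S_I$.

In both cases, on $[1/2,1]$, the function $G$ has slope $-kB/(2n)$ for $S_0$ and slope $kB/(2n)$ for $S_I$. By convexity, an output with $u\le3/4$ has excess at least $kB/(8n)$ on $S_0$. An output with $u>3/4$ has at least that excess on every $S_I$.

Let $P_0$ be the law of the noisy labels under $S_0$. Let $P_1$ be their law under $S_I$ with $I$ uniformly random. For one coordinate, the second moment of the likelihood ratio is

$$\frac{\eta^2}{1-\eta}+\frac{(1-\eta)^2}{\eta}=1+\frac4v.$$

Let $I'$ be an independent copy of $I$. For every set $J$ we have $\mathbb P(J\subseteq I')\le(k/m)^{|J|}$. Expanding over the subsets $J\subseteq I$ gives

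$$\mathbb E_{P_0}\Big(\frac{dP_1}{dP_0}\Big)^2=\mathbb E\Big(1+\frac4v\Big)^{|I\cap I'|}\le\Big(1+\frac{4k}{mv}\Big)^k\le e^{L'}=\frac1{4\delta}.$$

If $P_0(u\le3/4)>\delta$, the sample $S_0$ proves the claim. Otherwise Cauchy–Schwarz gives $P_1(u\le3/4)\le1/2$. Then on some $S_I$ the learner outputs $u>3/4$ with probability at least $1/2>\delta$. ∎

### 7.3 Proof of Proposition 3

Put $\lambda=C/n$, $K=2\lambda/\rho$ and $\omega=2K/p$. Then $\beta^2=\lambda^2nv$, $p\sim\sqrt6\,n^{-1/8}$ and $\omega=o(\beta)$.

The $b_i$ have average $1/6$. So the margins of $\lambda\sum_ix_i$ are $b_i(1+p\theta)+\lambda c^2$, which are below $1$ for large $n$. Thus (10) applies.

Minimizers of $\hat F$ lie in the span of $e_0,\dots,e_n$. Write a point of this span as $w^*+z$, with coordinates $z_0,\dots,z_n$, and put $r^2=\sum_{i\ge1}z_i^2$. Its $i$-th margin is $u_i(z_0)+cz_i$, where

$$u_i(z_0)=b_i\big(1+p(\theta+z_0)\big)+\lambda c^2.$$

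For $i\ge1$, the coordinate $w\cdot e_i$ enters only one loss term of $\hat F$, and that term is $\lambda/\rho$-Lipschitz in it. Every minimizer therefore has $|w\cdot e_i|\le\lambda/\rho$, and hence $|z_i|\le K$.

Let $\zeta_i=\sigma_i/\rho-1$. By Chebyshev's inequality, with probability tending to one, the sums of $\zeta_i$ and of $\zeta_i^2-v$ over each of the two groups are at most $\sqrt n\ln n$ in absolute value. We work on this event, and all error terms below are uniform on it. By (4),

$$H(z):=\hat F(w^*+z)-\hat F(w^*)=F(w^*+z)-F(w^*)-H_1-H_2,$$

where

$$H_1=\lambda\sum_i\zeta_i\big[\psi(u_i(z_0)+cz_i)-\psi(u_i(z_0))\big],\qquad H_2=\lambda\sum_i\zeta_i\big[\psi(u_i(z_0))-\psi(u_i(0))\big].$$

Since $\psi$ is $1$-Lipschitz, Cauchy–Schwarz gives $|H_1|\le(1+o(1))\beta r$. Since $u_i$ depends only on the group of $i$,

$$|H_2|\le2\lambda p|z_0|\sqrt n\ln n=o(\beta)\,|z_0|.$$

A minimizer has $H(z)\le0$, so (10) gives $\|z\|=O(\beta)$. It follows that every minimizer satisfies

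$$H(z)\ge\tfrac12z_0^2+\tfrac12(r-\beta)^2-\tfrac12\beta^2-o(\beta^2). \tag{11}$$

Now consider the test point $z_0=-\theta-\omega$, $z_i=\lambda\zeta_i$, for which $|z_i|\le K$. In the first group, $u_i(z_0)=-1+2K+\lambda c^2$. In the second, $u_i(z_0)\to3/4$. So all the $u_i(z_0)$ and $u_i(z_0)+cz_i$ lie in $(-1,1)$. Equality holds in (10), and $H_1=c\lambda^2\sum_i\zeta_i^2$. Hence

$$\min H\le\tfrac12\theta^2-\tfrac12\beta^2+o(\beta^2)=-\tfrac25\beta^2+o(\beta^2). \tag{12}$$

Suppose that a minimizer had $z_0\ge-\theta+\omega$. In the first group, both $u_i(z_0)$ and $u_i(z_0)+cz_i$ would then be at most $-1-K+\lambda<-1$, where $\psi$ has slope $1/2$. This would give

$$|H_1|\le\Big(\tfrac14\cdot\tfrac13+\tfrac23+o(1)\Big)^{1/2}\beta r,$$

and so $H(z)\ge-\tfrac38\beta^2-o(\beta^2)$. For large $n$ this contradicts (12).

Every minimizer therefore has $z_0<-\theta+\omega$, so that $z_0^2\ge\theta^2-o(\beta^2)$. Comparing (11) with (12) now gives $r=\beta+o(\beta)$. We conclude that

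$$\|z\|^2=z_0^2+r^2\ge\theta^2+\beta^2-o(\beta^2)=\Big(\frac65-o(1)\Big)\frac{C^2v}{n}.\qquad∎$$
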